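# Core fixed points of directional cycles can spell any recursively enumerable language

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional cycles were introduced by Parmelee, Londono Alvarez, Curto and Morrison as an architecture for sequences in combinatorial threshold-linear networks (CTLNs). They proved that if the components are also simply-embedded, then unique component fixed points glue to a unique fixed point of the network. We determine how badly this can fail without that hypothesis. We construct directional cycles in which every component has a unique fixed point, all components but one are identical, and consecutive components are joined by three edges. As the number of components varies, the additional core fixed points can spell any prescribed recursively enumerable language. It is undecidable whether such a family has a unique fixed point at every length. For a single directional cycle with components of bounded size, not necessarily identical, deciding uniqueness is coNP-hard. We also show that describing the fixed points of a simple linear chain of identical nine-neuron components can require exponentially many product rules. The results concern fixed points, not attractors, and hold for all legal parameters.

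## 1. Introduction

Circuits that generate neural sequences are often modeled as small modules joined in a chain or a ring. One would like to analyze each module once and then read off the behavior of the whole network, whatever its length. For the fixed points of combinatorial threshold-linear networks, this has been achieved for several architectures [1, 2]. In this work, we ask how far the rules of Parmelee, Londono Alvarez, Curto and Morrison [1] can be extended.

**Mathematical setup**

A simple directed graph $G$ on $n$ nodes defines the CTLN
$$
\frac{dx_i}{dt}=-x_i+\Big[\sum_j W_{ij}x_j+\theta\Big]_+,\qquad
W_{ij}=\begin{cases}0&i=j,\\-1+\varepsilon&j\to i,\\-1-\delta&\text{otherwise.}\end{cases}
$$
The parameters are *legal* if $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We write $\operatorname{FP}(G)$ for the set of supports of fixed points. We do not assume nondegeneracy.

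A support $\sigma\in\operatorname{FP}(G)$ is a *core fixed point* if $\operatorname{FP}(G|_\sigma)=\{\sigma\}$. These are the fixed points used to predict attractors in [1, 3].

A node $k$ *dominates* $j\in\sigma$ with respect to $\sigma$ if three conditions hold: $j\to k$; every $i\in\sigma\setminus\{j,k\}$ with $i\to j$ has $i\to k$; and $k\not\to j$ in case $k\in\sigma$. A graph partitioned into $\omega$ and $\tau$ is *directional*, with direction $\omega\to\tau$, if every $\sigma$ meeting $\omega$ has a dominated node in $\sigma\cap\omega$. A *directional cycle* has cyclically ordered components $\tau_i$, no edges between nonconsecutive components, and each $G|_{\tau_i\cup\tau_{i+1}}$ directional with direction $\tau_i\to\tau_{i+1}$. A component is *simply-embedded* if each outside node sends edges to all of its nodes or to none.

**Directional cycles**

Every fixed point support of a directional cycle meets every component [1, Theorem 1.2]. If the components are simply-embedded, the support is moreover a union of component supports [1, Theorem 1.5]. In that case, if each component has a unique fixed point, so does the network [1, Proposition 1.7].

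An example in [1] shows that restrictions to components need not be fixed point supports without the simply-embedded hypothesis. One might still hope for a more elaborate rule, at least when the components have trivial fixed point structure and are barely connected. This is the setting we consider.

Give each component three input ports and three output ports, which are designated nodes. Form a ring $\tau_0,\dots,\tau_N$, with $N\ge2$, by adding an edge from the $k$th output port of each component to the $k$th input port of the next. We call the ring a *thin directional cycle* if it is a directional cycle and each component has a unique fixed point for all legal parameters.

Given two graphs $H_0,H$ with ports, let $G_N$ be the ring with one copy of $H_0$ followed by $N$ copies of $H$. If some nodes of $H$ are labeled by letters, a support *spells* the word obtained by reading its labeled nodes in $\tau_1,\dots,\tau_N$, using a fixed order within $H$.

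**Theorem 1.1 (universality).** *Let $L$ be a recursively enumerable language over a finite alphabet. There are $H_0$ and a labeled $H$ such that every $G_N$, $N\ge2$, is a thin directional cycle and the following hold for all legal parameters.*

1. *The union $\gamma$ of the component fixed point supports is a core fixed point of $G_N$.*
2. *As $N$ varies, the words spelled by the other core fixed points are exactly the words of $L$.*

At rational parameters $\operatorname{FP}(G)$ is computable, so the language spelled by any such family is recursively enumerable. Theorem 1.1 thus attains the largest possible class. The same construction shows that no algorithm identifies the families for which the gluing rule persists.

**Theorem 1.2 (undecidability).** *Fix legal parameters. No algorithm decides, given $H_0,H$ for which all $G_N$ are thin directional cycles, whether every $G_N$ has a unique fixed point. When uniqueness fails, the first $N$ at which it fails is not bounded by any computable function of $|H_0|+|H|$.*

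For a single network, the obstruction is one of complexity.

**Theorem 1.3 (bounded components).** *There is a finite list of graphs with ports, each on at most $500$ nodes, with the following property. At any fixed legal parameters, for thin directional cycles with components from the list, deciding whether the fixed point is unique is coNP-hard, and counting core fixed points is #P-hard.*

**Simple linear chains**

We next keep simply-embedded components and give up directionality. A *simple linear chain* has simply-embedded components $\tau_1,\dots,\tau_N$, and edges between components run only from $\tau_i$ to $\tau_{i+1}$.

Given collections $\mathcal F_i$ of subsets of $\tau_i$, call
$$\{\sigma\ne\emptyset:\ \sigma\cap\tau_i\in\mathcal F_i\text{ for all }i\}$$
a *product family*. For cyclic, disjoint and clique unions, $\operatorname{FP}(G)$ is one product family [2]. For strongly simply-embedded partitions it is a union of two [1, Theorem 3.8]. For simple linear chains, [1, Theorem 3.6] bounds it above and below by product families. That gap cannot be closed by adding a few cases.

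**Theorem 1.4 (lower bound for simple linear chains).** *There are simple linear chains $C_N$, made of $N$ copies of one nine-node graph joined in the same way at every junction, with the following property. For all legal parameters and $N\ge20$, expressing $\operatorname{FP}(C_N)$ as a union of product families requires at least $2^{\lfloor N/10\rfloor-2}$ of them.*

**Earlier work**

The closest extensions of [1] are the nerve theorems for directional covers [4] and the gluing rules for simply-embedded covers [5]. Both give positive results about supports. Geneson's counterexample to the target-free clique conjecture [6] limits a different kind of rule, concerning stability. We know of no earlier lower bounds of the above kinds for these architectures.

Fixed points of CTLNs are symmetric equilibria of a game (see Lemma 2.1). For general games, hardness of deciding uniqueness is classical [7], and finding equilibria is hard for graphical games of bounded pathwidth [8]. Those results do not impose the graph conditions used here.

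We use Post's correspondence problem [9]. Encoding it by products of linear or affine maps is an idea from Paterson [10] and Dube [11]. The work here is to implement the encoding inside a directional cycle, independently of parameters, so that each solution yields exactly one core fixed point. Theorem 1.4 uses the standard fooling set method [12].

**Roadmap**

Section 2 constructs directional cycles that test two words for equality. Section 3 derives Theorems 1.1–1.3, and Section 4 proves Theorem 1.4. One case analysis is deferred to the Appendix.

## 2. Directional cycles that compare words

### 2.1 Preliminaries and prior graph rules

Legal parameters satisfy $\varepsilon<\delta$. Throughout, set
$$
\kappa=\frac{\delta}{\varepsilon+\delta}\in\Big(\frac12,1\Big),\qquad
\mu=1+\kappa\in\Big(\frac32,2\Big),\qquad
\nu=\frac1{4-\mu}\in\Big(\frac25,\frac12\Big).
$$
A *solution* of $G$ is a nonzero vector $y\ge0$ such that, for every $i$,
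$$
\kappa y_i+\sum_{j\to i}y_j\le1,\qquad\text{with equality if }y_i>0. \tag{1}
$$
The following is a normalized form of the balance conditions in [2].

**Lemma 2.1 (normal form).** *There is a support-preserving bijection between fixed points and solutions.*

*Proof.* Put $\Theta=(1+\delta)\sum_jx_j-\theta$. A vector $x\ge0$ is a fixed point exactly when
$$\delta x_i+(\varepsilon+\delta)\sum_{j\to i}x_j\le\Theta$$
for all $i$, with equality if $x_i>0$. A fixed point is nonzero because $\theta>0$. Hence $\Theta>0$, and $y=(\varepsilon+\delta)x/\Theta$ is a solution.

Conversely, a solution has $\sum_j y_j\ge1$. The inverse map is $x=\theta y/\big((1+\delta)\sum_jy_j-\varepsilon-\delta\big)$, whose denominator is positive. ∎

Two rules from [2] follow directly. A support in $\operatorname{FP}(G)$ remains a fixed point support in every induced subgraph containing it. Also, a fixed point support has no dominated node: if $k$ dominated $j$, the left side of (1) would be strictly larger at $k$ than at $j$, where it equals $1$.

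We build graphs from *blocks*. A block $v$ of size $n_v$ is a single node if $n_v=1$, and a directed cycle with numbered nodes otherwise. An *arc* from a block $u$ to a different block $v$, of weight $K_{uv}\le n_u$, consists of all edges from the first $K_{uv}$ nodes of $u$ to all nodes of $v$. The arc is *full* if $K_{uv}=n_u$. Put $\mu_1=\kappa$ and $\mu_n=\mu$ for $n\ge2$.

**Lemma 2.2 (blocks).** *In a graph made of blocks and arcs, every solution has a constant value $y_v$ on each block. Condition (1) becomes*
$$
\mu_{n_v}y_v+I_v\le1,\quad\text{with equality if }y_v>0,\qquad\text{where } I_v=\sum_uK_{uv}y_u. \tag{2}
$$

*Proof.* All nodes of a cycle receive the same outside input $I$. If $y_i>0$ and its predecessor has $y_{i-1}=0$, then $y_i=(1-I)/\kappa>1-I$. This violates (1) at the successor of $i$. So $y$ is either zero or positive on the whole cycle.

In the latter case, $\kappa y_i+y_{i-1}=1-I$ for all $i$. The deviation of $y_i$ from $(1-I)/\mu$ is multiplied by $-\kappa$ at each backward step around the cycle, so it vanishes. ∎

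A block is *on* if $y_v>0$. We call $I_v$ its *input* and $n_vy_v$ its *output*.

### 2.2 Paths that encode words

Define
$$\varphi_n(z)=1-\frac{\mu_n}{n}z .$$
Since $0<\mu_n<n$, this map is strictly decreasing and sends $(0,1]$ into $(0,1)$.

**Lemma 2.3 (tracing back).** *Suppose a block $v$ is on in a solution and has a full outgoing arc. Then its output $z$ lies in $(0,1]$, and its input is $\varphi_{n_v}(z)>0$. In particular, it receives an arc from a block that is on.*

*Proof.* Condition (2) at the end of the full arc gives $z\le1$. Equality in (2) at $v$ gives the input. ∎

A *path* $(n_1,\dots,n_k)$ is a sequence of blocks of these sizes, each with a full arc to the next. We use words over $\{1,\dots,m\}$, together with an end marker $\#=m+1$. Encode a letter $j\le m+1$ by
$$P(j)=(1,2^j,4,1),\qquad \psi_j=\varphi_1\circ\varphi_{2^j}\circ\varphi_4\circ\varphi_1 .$$
For $w=j_1\cdots j_k$, let $P(w)$ be the concatenation of the paths $P(j_i)$, and set
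$$
\Phi_w=\varphi_8\circ\varphi_1\circ\psi_{j_1}\circ\cdots\circ\psi_{j_k}\circ\psi_\#\circ\varphi_1 .
$$
This map belongs to the path
$$(8,1),\quad P(w\#),\quad (1). \tag{3}$$
Indeed, suppose all blocks of (3) are on, and each block after the first receives input only from its predecessor. If the last block has output $z$, then the first has input $\Phi_w(z)$.

**Lemma 2.4 (decoding).** *For words $w,w'$ over $\{1,\dots,m\}$:*

1. *$\Phi_w$ is strictly decreasing and maps $(0,1]$ into $(0,1)$;*
2. *if $\Phi_w(\alpha)=\Phi_{w'}(\beta)$ for some $\alpha,\beta\in(0,1]$, then $w=w'$.*

*Proof.* Part 1 holds because $\Phi_w$ is a composition of an odd number of maps $\varphi_n$.

For part 2, note that $\varphi_4$ maps $(0,1]$ into $(1/2,1)$. For $z\in(1/2,1)$ we have
$$1-\varphi_{2^j}(z)\in(\mu2^{-j-1},\mu2^{-j}).$$
These intervals are disjoint, so the sets $\psi_j((0,1])$ are pairwise disjoint. If $w\ne w'$, neither of $w\#$ and $w'\#$ is a prefix of the other. Cancel $\varphi_8\circ\varphi_1$ and the maps of their longest common prefix. This leaves a point in two different sets $\psi_j((0,1])$, a contradiction. ∎

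### 2.3 The construction

A *tile* $t$ carries a pair $(u_t,v_t)$ of nonempty words over $\{1,\dots,m\}$. Fix initial words $u_0,v_0$, possibly empty, and finite nonempty sets of tiles $\Delta_1,\dots,\Delta_N$, where $N\ge2$. For $\mathbf t\in\Delta_1\times\cdots\times\Delta_N$, write
$$U(\mathbf t)=u_0u_{t_1}\cdots u_{t_N},\qquad V(\mathbf t)=v_0v_{t_1}\cdots v_{t_N}.$$
We call $\mathbf t$ a *match* if $U(\mathbf t)=V(\mathbf t)$.

The graph has two *lanes*, $A$ and $B$, which encode $U$ and $V$. It also has single nodes called *guards*. A guard rules out any state in which its input exceeds $1$.

**The component $\tau_i$ for $i\ge1$.** Take the paths $P(u_t)$ for $t\in\Delta_i$. Identify their first nodes to form the *entry* of lane $A$, and their last nodes to form its *exit*. The remaining part of $P(u_t)$ is the *branch* $(A,t)$. Its second block has size $4$. Build lane $B$ in the same way from the words $v_t$.

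For every ordered pair $t\ne t'$ in $\Delta_i$, add a guard receiving full arcs from the first blocks of branches $(A,t)$ and $(B,t')$.

**The component $\tau_0$.** Each lane has a beginning and an end in $\tau_0$.

- Lane $A$ begins with the path $(8,1),P(u_0)$. Its first block is called $h_A$, and its last node is the exit.
- Lane $A$ ends with the path $P(\#),(1)$. Its first node is the entry, and its last node is called $e_A$.

Lane $B$ is the same, with $v_0$, $h_B$ and $e_B$. Write $\alpha=y_{e_A}$ and $\beta=y_{e_B}$.

The ends feed the beginnings through a *comparator*, consisting of four blocks $a,a',b,b'$. We also add two guards $g_a,g_b$. The coefficients in this table are the weights of all arcs into the listed blocks.

| Block | Size | Input |
|---|---|---|
| $a$ | 20 | $\alpha+4y_{a'}$ |
| $a'$ | 10 | $\alpha+5y_a+y_b$ |
| $b$ | 20 | $\beta+4y_{b'}$ |
| $b'$ | 10 | $\beta+5y_b+y_a$ |
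| $h_A$ | 8 | $\xi:=10y_a+10y_{b'}$ |
| $h_B$ | 8 | $\eta:=10y_b+10y_{a'}$ |
| $g_a$ | 1 | $20y_a+4y_{a'}$ |
| $g_b$ | 1 | $20y_b+4y_{b'}$ |

**Closing the ring.** In every component, give each exit its own guard, which receives one edge from that exit. Then add a node $c_i$ receiving an edge from every guard of $\tau_i$.

Join $\tau_i$ to $\tau_{i+1}$, with indices modulo $N+1$, by three edges: exit to entry in each lane, and $c_i\to c_{i+1}$. Call the resulting graph $G$. It does not depend on the parameters.

**Lemma 2.5 (directionality).** *The graph $G$ is a thin directional cycle, and $\operatorname{FP}(G|_{\tau_i})=\{\{c_i\}\}$.*

*Proof.* Order the blocks of $\tau_i$, with $c_i$ last, so that all internal arcs go forward except $a'\to a$ and $b'\to b$. In $\tau_0$, take the lane ends, then $a,b,a',b'$, then the lane beginnings, the guards, and $c_0$.

Every block $v\ne c_i$ has a full arc to a block $v^+$ of the same component that sends no arc back. For an exit, take its guard. For $a,b,a',b'$, take $g_a,g_b,h_B,h_A$, respectively. For any other block, take any successor. Also set $c_i^+=c_{i+1}$.

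Let $\sigma\subseteq\tau_i\cup\tau_{i+1}$ meet $\tau_i$, and let $v$ be the first block of $\tau_i$ that it meets. Choose $j\in\sigma\cap v$ and $k\in v^+$. Then $j\to k$ and $k\not\to j$. There are at least three components, so no edge runs from $\tau_{i+1}$ to $\tau_i$. Hence an in-neighbor of $j$ in $\sigma$ lies in $v$, or is among the first four nodes of $a'$ when $v=a$, or of $b'$ when $v=b$. In each case it sends an edge to $k$. Thus $k$ dominates $j$, proving directionality.

If $\sigma\subseteq\tau_i$ is nonempty and differs from $\{c_i\}$, then $v\neq c_i$. So $k\in\tau_i$ and $\sigma\notin\operatorname{FP}(G|_{\tau_i})$. Finally, $c_i$ is a sink of $G|_{\tau_i}$ and supports the single solution $y_{c_i}=1/\kappa$. ∎

### 2.4 Fixed points and matches

Let $\gamma=\{c_0,\dots,c_N\}$. A sequence $\mathbf t$ selects a *route* from $h_A$ to $e_A$, which is the path (3) with $w=U(\mathbf t)$. It also selects a route from $h_B$ to $e_B$, with $w=V(\mathbf t)$. Let $\sigma_{\mathbf t}$ consist of these two routes and the comparator.

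**Theorem 2.6 (core fixed points are matches).** *For all legal parameters, the core fixed points of $G$ are exactly $\gamma$ and the sets $\sigma_{\mathbf t}$ for which $\mathbf t$ is a match. The network has a unique fixed point if and only if there is no match.*

The proof rests on the following lemma, proved in the Appendix. The comparator has one balanced state and two unbalanced ones. In $G$, the guards exclude the unbalanced states. In $G|_{\sigma_{\mathbf t}}$ there are no guards, but for a match the monotonicity of $\Phi_w$ excludes them.

**Lemma 2.7 (comparator).** *Consider a solution of $G$, or of some $G|_{\sigma_{\mathbf t}}$, in which a lane block or comparator block is on. Then $\alpha,\beta\in(0,1]$, and one of the following holds:*

1. *$a,a',b,b'$ are all on, and $\xi=\eta$;*
2. *$\alpha<\beta$, $\ \xi\le\eta$, and $20y_a>1$;*
3. *$\beta<\alpha$, $\ \eta\le\xi$, and $20y_b>1$.*

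*Proof of Theorem 2.6.*

**Step 1: solutions with the lanes and comparator off.** Every guard has input zero, so it is off by Lemma 2.3. The support therefore lies in $\gamma$. This is an induced directed cycle with no outgoing edges. By Lemma 2.2, applied to that cycle, there is exactly one such solution. It has support $\gamma$, and $\gamma$ is a core fixed point.

**Step 2: every other support contains $\sigma_{\mathbf t}$ for a match $\mathbf t$.** Apply Lemma 2.7. The guards $g_a,g_b$ exclude cases 2 and 3, so all comparator blocks are on and $\xi=\eta$. Tracing back from $e_A$ and $e_B$ by Lemma 2.3 gives a route in each lane whose blocks are all on.

Suppose the last blocks of branches $(A,t)$ and $(B,t')$ in one component are both on. Then both branches are entirely on. In each, the output of the first block is the input of a size-$4$ block that is on, so it exceeds $1/2$. If $t\ne t'$, their guard would have input greater than $1$. Hence $t=t'$.

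It follows that the two routes use the same sequence $\mathbf t$, and that no other branch has its last block on. Each block of a route, after the first, therefore receives input only from its predecessor. Thus
$$\Phi_{U(\mathbf t)}(\alpha)=\xi=\eta=\Phi_{V(\mathbf t)}(\beta),$$
and $\mathbf t$ is a match by Lemma 2.4.

**Step 3: a match gives a fixed point.** Let $w=U(\mathbf t)=V(\mathbf t)$. For $z>0$, set
$$y_a=y_b=z,\qquad y_{a'}=y_{b'}=(1+2\nu)z .$$
Then $\xi=\eta=20(1+\nu)z$. Since $\nu(4-\mu)=1$, the four comparator equations reduce to
$$\alpha=\beta=1-\rho\xi,\qquad \rho=\frac{\mu+4+8\nu}{20(1+\nu)}\in\Big(0,\frac12\Big).$$
The continuous map $\xi\mapsto\Phi_w(1-\rho\xi)$ sends $[0,1]$ into $(0,1)$, so it has a fixed point $\xi\in(0,1)$. Choose $z$ accordingly. Assign outputs backward along both routes, starting from $1-\rho\xi$ and applying the maps $\varphi_n$. Every block of $\sigma_{\mathbf t}$ is now on and satisfies (2) with equality.

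Set all remaining blocks to zero. We must check that their inputs are at most $1$. Each of $g_a,g_b$ has input
$$20z+4(1+2\nu)z\le20(1+\nu)z=\xi<1,$$
because $\nu\ge1/3$. Any other remaining block has input zero or equal to the output of a single route block. For the branch guards, this uses that both routes choose the same tiles. All route outputs are at most $1$, so $\sigma_{\mathbf t}\in\operatorname{FP}(G)$.

**Step 4: this fixed point is core.** Take any solution of $G|_{\sigma_{\mathbf t}}$. By Lemmas 2.7 and 2.3, both routes are entirely on. Hence $\xi=\Phi_w(\alpha)$ and $\eta=\Phi_w(\beta)$. Since $\Phi_w$ is strictly decreasing, cases 2 and 3 of Lemma 2.7 are impossible. So the solution has full support.

Finally, let $\sigma$ be any core fixed point. By Steps 1 and 2, it contains $\gamma$ or some $\sigma_{\mathbf t}$ with $\mathbf t$ a match. That subset belongs to $\operatorname{FP}(G|_\sigma)$, so it equals $\sigma$. The uniqueness statement follows from Steps 1–3. ∎

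**Example 2.8.** Take empty initial words, and let every $\Delta_i$ consist of the tiles $(11,1)$ and $(1,11)$. A sequence is a match exactly when it uses the two tiles equally often. The ring therefore has a unique fixed point for odd $N$. For even $N$, it has exactly $1+\binom{N}{N/2}$ core fixed points.

## 3. Applications to gluing rules

When all $\Delta_i$ are equal, the construction gives rings $G_N$ built from two graphs $H_0,H$ that do not depend on $N$.

### 3.1 Universality

We use the following theorem of Halava, Harju, Hoogeboom and Latteux. A morphism of words is *nonerasing* if it sends each letter to a nonempty word.

**Theorem 3.1 (shifted equality sets [13]).** *For every recursively enumerable $L\subseteq\Sigma^*$, there are finite alphabets $D\supseteq\Sigma$ and $E$, nonerasing morphisms $g_1,g_2:D^*\to E^*$, and a letter $p\in E$ such that*
$$L=\{\pi(w):g_1(w)=p\,g_2(w)\},$$
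*where $\pi$ deletes the letters outside $\Sigma$.*

*Proof of Theorem 1.1.* Add a new letter $\diamond$ to $E$, and number the letters $1,\dots,m$. Let $u_0$ be empty and $v_0=\diamond$. In every $\Delta_i$, use a tile $d$ with words $(g_1(d),g_2(d))$ for each $d\in D$, and one further tile $\iota$ with words $(\diamond,p)$.

The word $V(\mathbf t)$ contains $\diamond$ exactly once, at its beginning. A match must therefore have the form $\iota w$ with $w\in D^*$. Such a sequence is a match exactly when $g_1(w)=p\,g_2(w)$. This forces $w$ to be nonempty, so every match has length at least two.

For each $d\in\Sigma$, label one node of branch $(A,d)$ by $d$. Then $\sigma_{\iota w}$ spells $\pi(w)$. Lemma 2.5 and Theorem 2.6 complete the proof. ∎

### 3.2 Undecidability

Post proved that no algorithm decides, for a finite set $\Delta$ of pairs of nonempty words, whether some nonempty sequence satisfies $u_{t_1}\cdots u_{t_N}=v_{t_1}\cdots v_{t_N}$ [9]. Repeating a solution gives another solution, so requiring $N\ge2$ changes nothing.

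*Proof of Theorem 1.2.* Given $\Delta$, construct $H_0,H$ with empty initial words. By Theorem 2.6, every $G_N$ has a unique fixed point exactly when $\Delta$ has no solution. This proves undecidability. A computable bound on the first failure would bound the length of a shortest solution, and exhaustive search would then decide Post's problem. ∎

For these rings, uniqueness is equivalent to the statement that every fixed point support is a union of component supports. So it is also undecidable whether the conclusion of [1, Theorem 1.5] holds at every length.

Nor can a sound system of graph rules with mechanically checkable proofs certify all families for which that conclusion holds. Otherwise, searching simultaneously for a proof and a match would decide Post's problem.

### 3.3 Components of bounded size

*Proof of Theorem 1.3.* Take a Boolean formula in conjunctive normal form, with $n\ge3$ variables and at most three literals per clause. We may assume that the variables within each clause are distinct. Satisfiability is NP-hard for such formulas, and counting satisfying assignments is #P-hard [14].

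Use the letters $1,2$ as truth values, and take empty initial words. We need the following tile sets, where $x,y\in\{1,2\}$ and $f$ is a word of length one, two or three.

| Name | Tiles $(u,v)$ |
|---|---|
| Grow | $(11,1)$ |
| Guess | all $(x,1)$ |
| Rotate | all $(x,x)$ |
| Swap | all $(yx,xy)$ |
| Test$_f$ | all $(w,w)$ with $w\ne f$ of the same length as $f$ |
| Erase | all $(1,x)$ |
| Shrink | $(1,11)$ |

We begin with $n$ copies of Grow and end with $n$ copies of Shrink. In between, the partial word $U$ is always $n$ letters longer than the partial word $V$. Along a match we therefore have $U=VQ$, for a word $Q$ of length $n$. In this range, a tile $(u,v)$ can be used exactly when $Q$ begins with $v$. It removes that prefix from $Q$ and appends $u$.

After Grow, $Q=1^n$. Next use $n$ copies of Guess. These make $Q$ an arbitrary truth assignment, each in exactly one way.

The list consisting of $i-1$ copies of Rotate, one Swap, and $n-i-1$ copies of Rotate exchanges positions $i$ and $i+1$ of $Q$. For each clause, use at most $3n$ such exchanges to bring its variables to the front. Then use Test$_f$, where $f$ is the pattern falsifying the clause. This step is possible exactly when the clause is satisfied, and it moves those variables to the back.

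After the last clause, $n$ copies of Erase restore $Q=1^n$. The copies of Shrink then complete the match.

All tile choices after Guess are forced. Thus matches correspond bijectively to satisfying assignments, and $N$ is polynomial in the size of the formula. By Theorem 2.6, the number of core fixed points is one more than the number of satisfying assignments. The fixed point is unique exactly when the formula is unsatisfiable.

Only finitely many component graphs occur. A tile component has at most $14$ branches of at most $28$ nodes each, four entries and exits, at most $44$ guards, and $c_i$. This totals at most $441$ nodes. The component $\tau_0$ has $113$ nodes. ∎

## 4. Simple linear chains

Let $F$ be the disjoint union of three $3$-cliques. Designate one node of the first clique, two of the second, and all three of the third as *projectors*. Form $C_N$ from $N$ copies of $F$ by sending an edge from each projector to every node of the next copy. Put
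$$s=\frac1{2+\kappa}\in\Big(\frac13,\frac25\Big),\qquad f_d(\lambda)=1-ds\lambda .$$
The rescaling in the next lemma is an instance of the simply-added factorization [2, Theorem 3].

**Lemma 4.1 (chain recursion).** *Let $\sigma$ be nonempty, and let $d_i$ count the projectors in $\sigma\cap\tau_i$. Define $\lambda_1=1$ and $\lambda_{i+1}=f_{d_i}(\lambda_i)$. Then $\sigma\in\operatorname{FP}(C_N)$ exactly when $\sigma$ is a union of the $3$-cliques and $\lambda_i\ge0$ for all $i\le N$, with strict inequality whenever $d_i>0$.*

*Proof.* Consider a $3$-clique with outside input $1-\lambda$ and total activity $T$. Condition (1) reads $T-(1-\kappa)y_j\le\lambda$, with equality if $y_j>0$. If some node is positive, then $T>\lambda$. So all three nodes are positive, and they have the common value $s\lambda$. The clique can be zero exactly when $\lambda\ge0$.

If $\tau_i$ has outside input $1-\lambda_i$, its projectors therefore supply $d_is\lambda_i$ to $\tau_{i+1}$. Induction on $i$ proves both directions. ∎

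Fix one union of cliques for each $d\in\{1,2,3,6\}$. A word $d_1\cdots d_N$ in these digits then specifies a set of nodes. By Lemma 4.1, it is a fixed point support exactly when $\lambda_1,\dots,\lambda_N>0$. We use the contracting maps $f_1,f_2$ to store information in $\lambda$, and the expanding maps $f_3,f_6$ to recover it.

*Proof of Theorem 1.4.* Set $\ell=\lfloor N/10\rfloor-2$ and $M=N-2\ell-4\ge8\ell+16$.

**Right halves.** Let $r=1/(3s)\in(5/6,1)$. The inverses of $f_3$ and $f_6$ are
$$\chi_3(\lambda)=r(1-\lambda),\qquad \chi_6(\lambda)=\tfrac r2(1-\lambda).$$
Both map $(0,1)$ into itself, and
$$
\chi_3\chi_6\big((0,1)\big)\subset(r/2,r),\qquad
\chi_6\chi_6\big((0,1)\big)\subset(r/4,r/2). \tag{4}
$$
For $z\in\{3,6\}^\ell$, define the word
$$R_z=(3,6,6,z_1,6,\dots,z_\ell,6,1),$$
of length $2\ell+4$. Suppose the recursion has value $\lambda$ at the first position of $R_z$. Its values at all positions of $R_z$ are positive exactly when
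$$\lambda\in J_z:=\chi_3\chi_6\chi_6\,\chi_{z_1}\chi_6\cdots\chi_{z_\ell}\chi_6\big((0,1)\big).$$
Indeed, positivity forces the value at the last position into $(0,1)$, and the inverse maps preserve $(0,1)$.

By (4) and injectivity, the intervals $J_z$ are pairwise disjoint. Each has length greater than $(5/12)^{2\ell+3}$. Moreover,
$$J_z\subset\big(r(1-r/2),\,r(1-r/4)\big)\subset(35/72,\,3/4).$$

**Left halves.** Let
$$J=[p_-,p_+],\qquad p_-=\frac{1-2s}{1-2s^2},\qquad p_+=\frac{1-s}{1-2s^2}.$$
For $s\in(1/3,2/5)$ we have $0<p_-<3/7$ and $3/4<p_+<1$. So $J$ contains every $J_z$.

Since $f_1(p_-)=p_+$ and $f_2(p_+)=p_-$, the images $f_1(J)$ and $f_2(J)$ are subintervals at opposite ends of $J$. Their lengths sum to $3s|J|>|J|$, so they cover $J$.

We can therefore pull the midpoint of $J_z$ back $M$ times within $J$. This gives a word $L_z\in\{1,2\}^M$ whose maps carry some point of $J$ to that midpoint. Apply the same maps starting from $\lambda_1=1$. All values stay in $(0,1]$, because $2s<1$. The final value differs from the midpoint by at most
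$$(4/5)^M<(5/12)^{2\ell+4}<\tfrac12|J_z|,$$
where we used $(4/5)^4<5/12$. It thus lies in $J_z$.

**The lower bound.** We have shown that
$$L_zR_{z'}\in\operatorname{FP}(C_N)\quad\Longleftrightarrow\quad z=z'.$$
A product family containing $L_zR_z$ and $L_{z'}R_{z'}$ also contains $L_zR_{z'}$. Hence a product family inside $\operatorname{FP}(C_N)$ contains at most one of the $2^\ell$ supports $L_zR_z$. ∎

The exponential order is optimal, since $|\operatorname{FP}(C_N)|<8^N$. The same words show that any automaton, even a nondeterministic one, that recognizes these supports by reading one component at a time needs at least $2^\ell$ states.

## 5. Conclusion

In a simply-embedded directional cycle, unique component fixed points determine the fixed point of the network. Without the simply-embedded hypothesis, three edges per junction suffice for the core fixed points to spell any recursively enumerable language. The blocks in our construction do form a simply-embedded partition refining the directional one. It is thus essential in [1, Theorem 1.5] that the two partitions coincide. For simple linear chains, a scalar recursion describes the fixed points of our example, but a description by products must be exponentially long.

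We have not determined whether one or two edges per junction already give undecidability. We also make no claim that the core fixed points $\sigma_{\mathbf t}$ have corresponding attractors. Theorem 2.6 lists them exactly, so these networks offer a test of the correspondence proposed in [3].

## References

1. C. Parmelee, J. Londono Alvarez, C. Curto, K. Morrison. Sequential attractors in combinatorial threshold-linear networks. arXiv:2107.10244.
2. C. Curto, J. Geneson, K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Computation* 31 (2019).
3. C. Parmelee, S. Moore, K. Morrison, C. Curto. Core motifs predict dynamic attractors in combinatorial threshold-linear networks. *PLOS ONE* 17 (2022).
4. D. Egas Santander et al. Nerve theorems for fixed points of neural networks. arXiv:2102.11437.
5. C. Curto, K. Morrison. Graph rules for recurrent neural network dynamics. *Notices of the AMS* 70 (2023).
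6. J. Geneson. A six-neuron counterexample to the target-free clique conjecture. arXiv:2607.21396.
7. I. Gilboa, E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior* 1 (1989).
8. E. Elkind, L. A. Goldberg, P. W. Goldberg. Nash equilibria in graphical games on trees revisited. *ACM Conference on Electronic Commerce*, 2006.
9. E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the AMS* 52 (1946).
10. M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics* 49 (1970).
11. S. Dube. Undecidable problems in fractal geometry. *Complex Systems* 7 (1993).
12. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
13. V. Halava, T. Harju, H. J. Hoogeboom, M. Latteux. Equality sets for recursively enumerable languages. *RAIRO Theoretical Informatics and Applications* 39 (2005), 661–675.
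14. C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

## Appendix: Proof of the comparator lemma

*Proof of Lemma 2.7.* In either graph, every lane block has a full outgoing arc. Condition (2) at $a,b,h_A,h_B$ gives $\alpha,\beta,\xi,\eta\le1$. We first record three facts. Each has a symmetric version, obtained by exchanging the lanes and exchanging $a,a'$ with $b,b'$.

**(A) If $a$ is on, then $a'$ is on.** Otherwise,
$$1=\mu y_a+\alpha<5y_a+\alpha\le I_{a'},$$
contradicting (2).

**(B) If $a'$ is on, then**
$$y_{a'}\le y_a+\nu(y_a+y_b),$$
**with equality if $a$ is on.** This is a rearrangement of the conditions at $a$ and $a'$:
$$\mu y_a+\alpha+4y_{a'}\le1=\mu y_{a'}+\alpha+5y_a+y_b .$$

**(C) If $a'$ is on, then $\alpha>0$ and $\xi>3/4$.** We have
$$1-\alpha=\mu y_{a'}+5y_a+y_b\le2(y_{a'}+y_b)+5y_a\le\frac{2\eta+5\xi}{10}<1 .$$
Thus $e_A$ is on. Tracing back through lane $A$ shows that $h_A$ is on. Lemma 2.3 then gives $\xi\ge1-\mu/8>3/4$.

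By hypothesis, a lane block or comparator block is on. Tracing back if necessary, some comparator block is on. By (A) and symmetry, we may assume $a'$ is on.

Suppose $b'$ is off. Then $b$ is off by (A). Fact (B) forces $a$ to be on, with $y_{a'}=(1+\nu)y_a$. Consequently,
$$\eta=(1+\nu)\xi>\frac75\cdot\frac34>1,$$
a contradiction. So $a'$ and $b'$ are both on. By (C), $\alpha,\beta>0$ and $\xi,\eta>3/4$.

If $a$ and $b$ are also on, (B) gives $y_{a'}-y_a=y_{b'}-y_b$. This says $\xi=\eta$, which is case 1.

Suppose instead that $b$ is off. The symmetric version of (B) gives $0<y_{b'}\le\nu y_a$. Thus $a$ is on and $y_{a'}=(1+\nu)y_a$. It follows that
$$\xi=10(y_a+y_{b'})\le10(1+\nu)y_a=\eta,\qquad 20y_a=\frac{2\eta}{1+\nu}>1 .$$
Since $\mu\nu<1$, the equations at $b'$ and $a'$ also give
$$1-\beta=\mu y_{b'}+y_a<2y_a<\mu y_{a'}+5y_a=1-\alpha .$$
Hence $\alpha<\beta$, and case 2 holds. If $a$ is off, the symmetric argument gives case 3. ∎
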